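# Sample-Optimal Distributed Quantum Inner Product Estimation with Random Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed inner product estimation (DIPE), two platforms without a quantum link estimate the overlap of their unknown $n$-qubit states to additive error $\varepsilon$. The optimal number of copies is $\Theta(\sqrt{2^n}/\varepsilon+1/\varepsilon^2)$, and unitary 4-designs attain it. Random Clifford circuits are known to match the dependence on $n$, but the known protocol uses $\mathcal O(\sqrt{2^n}/\varepsilon^2)$ copies, because its variance is large on states of low nonstabilizerness. We show that this loss can be removed entirely. Nonadaptive random Clifford measurements attain the optimal sample complexity for all states and all precisions, with no logarithmic factor and no non-Clifford gate. Our estimator is unbiased. It thresholds the empirical Pauli expectation values at several levels and gives different circuits different numbers of shots. For $\varepsilon\ge n^32^{-n/2}$, it can be evaluated with Walsh–Hadamard transforms of the outcome histograms. We also prove that both changes to the usual protocol are needed. Any estimator that sums classical functions over pairs of outcomes requires $\Omega(\min\{\sqrt{2^n}/\varepsilon^2,2^n/\varepsilon\})$ copies for root mean square error $\varepsilon$, whichever Clifford circuits it uses. If independent uniformly random circuits all receive the same number of shots, every estimator requires $\Omega(\sqrt{2^n}/\varepsilon^{3/2})$ copies.

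## I. Introduction

Two quantum computers can be checked against each other even when neither can be simulated. Elben *et al.* proposed to do this by measuring both devices in the same random bases and correlating the outcomes [1], and the method has been demonstrated across hardware platforms [2]. The underlying task, *distributed inner product estimation* (DIPE), is to estimate $\operatorname{Tr}[\rho\sigma]$ by local measurements and classical communication. Anshu, Landau, and Liu proved that in dimension $D=2^n$, error $\varepsilon$ requires

$$
\Theta\!\left(\frac{\sqrt D}{\varepsilon}+\frac1{\varepsilon^2}\right) \tag{1}
$$

copies [3]. Their upper bound uses fourth moments of the Haar measure, which the Clifford group does not reproduce [4].

Zheng, Wang, Yu, Xu, and Zhang studied DIPE with structured circuits [5]. In their framework, every circuit is run for the same number of shots, and a *classical function* is averaged over all pairs of outcomes. They proved that the global Clifford ensemble needs $\Theta(\sqrt D)$ copies at fixed precision. They also identified a term in the variance that decreases with the nonstabilizerness of the states.

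That term becomes costly when the precision varies. It raises the copy count to $\sqrt D/\varepsilon^2$ [5, Appendix D]. The alternative of independent Clifford shadows [3, 6] costs $D/\varepsilon+1/\varepsilon^2$. Overlaps of large noisy states are small, so small $\varepsilon$ is the relevant regime, and at $\varepsilon=D^{-1/2}$ both bounds exceed Eq. (1) by a factor $\sqrt D$. This leads to two questions. (i) Can a better classical function, or another distribution of Clifford circuits, remove the loss? (ii) If not, is nonstabilizerness, in the states or in the circuits, necessary for sample-optimal DIPE?

We answer both questions in the negative. First, we prove that the better of the two known Clifford bounds is optimal among all estimators built from classical functions of pairs of outcomes (Theorem 3). With equal shots per random circuit, even arbitrary post-processing cannot reach Eq. (1) (Theorem 4). Second, we give an unbiased estimator that drops both restrictions. Its simplest version uses $\mathcal O(\sqrt D/\varepsilon+n\log^2(2/\varepsilon)/\varepsilon^2)$ copies (Theorem 7). Adding a rough estimate of each state gives our main result: **random Clifford measurements attain Eq. (1) for all states and all precisions** (Theorem 9).

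The closest earlier work, besides Ref. [5], concerns circuit reuse for linear observables. Helsen and Walter showed that reusing Clifford circuits can give no benefit, and that inserting $T$ gates restores the benefit [7]. Chen and Zhu related this effect to nonstabilizerness [8]. Cho and Kim found that shallow Clifford circuits can approach optimal sample complexity in typical cases [9], and Cho, Oh, and Kim used spectral clipping to reuse Clifford circuits in tomography [10]. Recent worst-case bounds for DIPE with local measurements [11, 12] have larger exponents in $n$. To our knowledge, no worst-case Clifford bound better than the two above was known.

We borrow several statistical ideas. These are soft thresholding [13], thresholded estimation of quadratic functionals [14], multilevel Monte Carlo [15], and minimum-distance estimation [16]. Subtracting a reference state is the idea of common randomized measurements [17, 18], and a preliminary state estimate also appears in the adaptive purity estimator of Ref. [19]. The new ingredients are a variance bound for thresholded Pauli data from a reused Clifford circuit, and a covering bound for quantum states that has no logarithmic loss.

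Section II fixes the framework, and Section III gives the lower bounds. Section IV introduces the multilevel estimator, and Section V makes it optimal at every precision. Proofs are in the appendices.

## II. Framework for DIPE with Clifford Circuits

Throughout, $n\ge2$, logarithms written $\log$ have base 2, and implied constants are absolute. Let $\mathcal P=\{I,X,Y,Z\}^{\otimes n}\setminus\{I^{\otimes n}\}$. For $w\in\mathbb R^{\mathcal P}$, put

$$
\|w\|^2:=\frac1D\sum_{P\in\mathcal P}w_P^2,\qquad \|w\|_\infty:=\max_P|w_P|.
$$

Products and functions of such vectors are taken entrywise. The *Pauli vector* of a Hermitian operator $A$ is $(\operatorname{Tr}[PA])_{P\in\mathcal P}$. Its norm is at most the Hilbert–Schmidt norm $\|A\|_2$, with equality if $A$ is traceless. We write $r$ and $s$ for the Pauli vectors of $\rho$ and $\sigma$, so that

$$
\operatorname{Tr}[\rho\sigma]=\frac1D+\frac1D\sum_{P\in\mathcal P}r_Ps_P .
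$$

### A. Protocol

Both platforms apply a Clifford circuit $U$ and measure in the computational basis. With $m$ shots each, they obtain strings $a_1,\dots,a_m$ and $b_1,\dots,b_m$. This measures the $D-1$ commuting operators in

$$
L_U:=\{P\in\mathcal P:\ UPU^\dagger\in\pm\{I,Z\}^{\otimes n}\}.
$$

On outcome $a$, the operator $P\in L_U$ takes the value $\chi_P(a):=\langle a|UPU^\dagger|a\rangle=\pm1$. The empirical expectation values are

$$
\hat r_P:=\frac1m\sum_{i=1}^m\chi_P(a_i),\qquad \hat s_P:=\frac1m\sum_{i=1}^m\chi_P(b_i),\qquad P\in L_U .
$$

Unless stated otherwise, $U$ is uniform on the Clifford group.

### B. Classical Function

Define

$$
S_U(w):=\frac{D+1}{D}\sum_{P\in L_U}w_P .
$$

The classical function of the global Clifford ensemble is $f(a,b)=(D+1)\delta_{a,b}-1$ [1, 5]. By orthogonality of characters, the usual estimator is

$$
\frac1{m^2}\sum_{i,j}f(a_i,b_j)=\frac1D+S_U(\hat r\hat s). \tag{2}
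$$

The fluctuation due to the choice of $U$ is controlled by the following lemma.

**Lemma 1.** *For every fixed $w\in\mathbb R^{\mathcal P}$, we have $\mathbb E\,S_U(w)=\frac1D\sum_Pw_P$ and $\mathbb V[S_U(w)]\le2\|w\|^2$.*

For $w=rs$, this is the bound derived in Refs. [5, 8]. Appendix D proves it for general $w$.

### C. Sample Complexity

A protocol has *error $\varepsilon$* if its output satisfies $\mathbb E(\hat\omega-\operatorname{Tr}[\rho\sigma])^2\le\varepsilon^2$ for all states. We count copies per platform. A protocol with error $\varepsilon$ is accurate to $2\varepsilon$ with probability at least $3/4$. The median of $\mathcal O(\log(1/\delta))$ repetitions raises this probability to $1-\delta$.

We use the following lower bound [3]. For $\varepsilon$ below an absolute constant, any protocol using local operations and classical communication that is accurate to $\varepsilon$ with probability $2/3$ needs $\Omega(\sqrt D/\varepsilon+1/\varepsilon^2)$ copies.

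The estimator in Eq. (2) has variance $\mathcal O(D/m^2+1/m+\|rs\|^2+1/D)$ [5, Theorem 12]. For identical stabilizer states, $\|rs\|^2$ is of order one. One then averages over $1/\varepsilon^2$ circuits with $\sqrt D$ shots each, which gives the count $\sqrt D/\varepsilon^2$.

## III. DIPE with Pairwise Estimators or Equal Shots

We first show that the optimum is out of reach within this framework. Both proofs are in Appendix A.

### A. Pairwise Estimators

**Definition 2.** A *pairwise Clifford protocol* with $T$ copies draws Clifford circuits $U_1,\dots,U_T,V_1,\dots,V_T$ and real functions $f_{ij}$ from any joint distribution that does not depend on the states. It measures the $i$th copy of $\rho$ using $U_i$ and the $j$th copy of $\sigma$ using $V_j$. It outputs $\hat\omega=\sum_{i,j}f_{ij}(a_i,b_j)$.

Circuits may repeat in any pattern, the functions may depend on all the circuits, and the estimator may be biased. The class contains the global Clifford, local Clifford, and brickwork protocols of Ref. [5]. It also contains the overlap of two averaged Clifford shadows.

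**Theorem 3.** *Let $0<\varepsilon\le1/24$. Every pairwise Clifford protocol with error $\varepsilon$ has*

$$
T=\Omega\!\left(\min\left\{\frac{\sqrt D}{\varepsilon^2},\frac D\varepsilon\right\}\right).
$$

Together with the bounds quoted in the introduction, this shows that the sample complexity of pairwise Clifford protocols is $\Theta(\min\{\sqrt D/\varepsilon^2,D/\varepsilon\}+1/\varepsilon^2)$. In particular, the global Clifford protocol of Ref. [5] is optimal in this class for $\varepsilon\ge D^{-1/2}$.

### B. Equal Shots

Changing only the post-processing is also insufficient.

**Theorem 4.** *Let $1/D\le\varepsilon\le1/8$. Suppose both platforms run the same $N$ independent uniformly random Clifford circuits for $m$ shots each. If some function of the circuits and outcomes is within $\varepsilon$ of $\operatorname{Tr}[\rho\sigma]$ with probability at least $2/3$ for all states, then*

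$$
Nm=\Omega\big(\sqrt D/\varepsilon^{3/2}\big).
$$

The proof uses two families of states. Stabilizer code states require many circuits, while generic states favor many shots on one circuit. This suggests running circuits of both kinds.

## IV. DIPE with Multilevel Thresholding

Since $\|rs\|\le\|r\|_\infty$, the fluctuation between circuits comes from large Pauli expectation values. Within one circuit, all values larger than $t$ can be located with $\mathcal O(n/t^2)$ shots, which can be far fewer than $\sqrt D$. We therefore estimate the contribution of large values from many short runs, and the remainder from a few long runs.

### A. Protocol

As a preliminary classical step, each platform independently replaces each outcome by a uniformly random string with probability $1/2$. This simulates the states $\rho'=(\rho+I/D)/2$ and $\sigma'=(\sigma+I/D)/2$. Since $\operatorname{Tr}[\rho\sigma]=4\operatorname{Tr}[\rho'\sigma']-3/D$, it costs a factor 16 in variance. For all upper bounds we may therefore assume

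$$
\|r\|_\infty,\ \|s\|_\infty\le1/2. \tag{3}
$$

Fix two known *reference states* $\tau,\tau'$ with Pauli vectors $x,y$. The simplest choice is $\tau=\tau'=I/D$, for which $x=y=0$. Let $h_t(z):=\operatorname{sgn}(z)\max\{|z|-t,0\}$ be the soft threshold. From one circuit with $m$ shots, compute

$$
Y_{m,t}:=S_U\big(h_t(\hat r-x)\,h_t(\hat s-y)\big). \tag{4}
$$

For $t\ge2$ this vanishes. For $t=0$ its mean is $\operatorname{Tr}[(\rho-\tau)(\sigma-\tau')]$.

A *schedule* consists of shot counts $m_0\le\dots\le m_{J+1}$, thresholds $t_0\ge\dots\ge t_J>t_{J+1}=0$, and circuit counts $N_1,\dots,N_{J+1}$. We require $t_0\ge2$, and $m_jt_j^2\ge1$ for $0\le j\le J$.

**Step 1.** For each level $j=1,\dots,J+1$, draw $N_j$ independent random Clifford circuits. Run each for $m_j$ shots on both platforms.

**Step 2.** For each circuit of level $j$, compute $Y_{m_j,t_j}-Y_{m_{j-1},t_{j-1}}$, using the first $m_{j-1}$ shots for the second term. Average these differences within each level, and let $\hat\Delta$ be the sum of the averages.

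The protocol uses $\sum_jN_jm_j$ copies. The expectations telescope, so

$$
\mathbb E\,\hat\Delta=\operatorname{Tr}[(\rho-\tau)(\sigma-\tau')]. \tag{5}
$$

### B. Variance

Define the *tail weight* and its noisy version by

$$
\mu(t):=\|h_t(r-x)\|^2+\|h_t(s-y)\|^2,\qquad
\nu(m,t):=2\mu(t/2)+\frac{16D}{m}e^{-mt^2/8}.
$$

Two states are at Hilbert–Schmidt distance at most $\sqrt2$, so $\mu(t)\le4$.

The $D-1$ terms in Eq. (4) are nonlinear functions of the same shots and can be strongly correlated. The next lemma shows that, on average over $U$, these correlations cost only a constant factor.

**Lemma 5.** *For all $m\ge1$ and $t\ge0$, we have $\mathbb E_U\,\mathbb V[Y_{m,t}\mid U]\le22\,\nu(m,t)/m$.*

Combining it with Lemma 1 bounds the total variance.

**Lemma 6.** *For any schedule, with $\nu_j:=\nu(m_j,t_j)$,*

$$
\mathbb V[\hat\Delta]=\mathcal O\!\left(\sum_{j=1}^{J}\frac{t_{j-1}^2(\nu_{j-1}+\nu_j)}{N_j}
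+\frac1{N_{J+1}}\left[\frac{D}{m_{J+1}^2}+\frac1{m_{J+1}}+t_J^2(1+\nu_J)\right]\right). \tag{6}
$$

Both lemmas are proved in Appendix B. In the last bracket, the term $\|rs\|^2$ of the usual estimator has been replaced by a multiple of $t_J^2$, which we are free to choose.

### C. Sample Complexity

Take $\tau=\tau'=I/D$, output $\hat\omega=1/D+\hat\Delta$, and use the schedule

$$
\begin{gathered}
J=\lceil\log(2/\varepsilon)\rceil,\qquad t_j=2^{1-j},\qquad m_j=2n\,4^j\qquad(0\le j\le J),\\
N_j=\min\{j^2,J\}\,4^{J-j}\quad(1\le j\le J),\qquad N_{J+1}=1,\qquad m_{J+1}=m_J+\lceil\sqrt D/\varepsilon\rceil .
\end{gathered}\tag{7}
$$

**Theorem 7.** *For $0<\varepsilon<1$ and all states, this estimator is unbiased and has variance $\mathcal O(\varepsilon^2)$. It uses $\mathcal O(1/\varepsilon^2)$ circuits and*

$$
T=\mathcal O\!\left(\frac{\sqrt D}{\varepsilon}+\frac{n\log^2(2/\varepsilon)}{\varepsilon^2}\right)
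$$

*copies. It can be computed from the outcomes alone in $\mathcal O(T+nD/\varepsilon^2)$ arithmetic operations. Consequently, it attains Eq. (1) whenever $\varepsilon\ge n^3/\sqrt D$.*

The proof is in Appendix B. The number of circuits has the same order as in Ref. [5], but only one circuit receives a number of shots that grows with $\sqrt D$.

## V. DIPE with Learned Reference States

The extra factors in Theorem 7 arise because we bounded the tail weight by a constant at every level. If $\mu(t)$ decays once $t$ exceeds $D^{-1/2}$, the levels form a convergent series. Reference states with this property can be learned within the copy budget.

**Lemma 8.** *Let $M\le D$ be a power of two. From $80M$ copies of $\rho$, each measured with an independent random Clifford circuit, one can compute a state $\tau$ whose Pauli vector $x$ satisfies*

$$
\mathbb E\,\|h_t(r-x)\|^2=\mathcal O\!\left(\frac DM\,(Dt^2)^{-1/8}\right)\qquad\text{for all }t>0 .
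$$

The state $\tau$ need not be close to $\rho$. The lemma only says that its error is spread thinly over the Pauli operators.

Learn $\tau$ from $\rho$ and $\tau'$ from $\sigma$ in this way, and write

$$
\operatorname{Tr}[\rho\sigma]=\operatorname{Tr}[(\rho-\tau)(\sigma-\tau')]+\operatorname{Tr}[\rho\tau']+\operatorname{Tr}[\tau\sigma]-\operatorname{Tr}[\tau\tau']. \tag{8}
$$

Using fresh copies, estimate the first term by $\hat\Delta$ and the next two by classical shadows. The last term is known.

**Theorem 9.** *For every $T\ge2$, there is a nonadaptive protocol that measures $\mathcal O(T)$ copies per platform, one at a time, with uniformly random Clifford circuits, and whose output satisfies*

$$
\mathbb E\,\hat\omega=\operatorname{Tr}[\rho\sigma],\qquad \mathbb V[\hat\omega]=\mathcal O\!\left(\frac D{T^2}+\frac1T\right)
$$

*for all states. Consequently, for every $n\ge2$ and every $\varepsilon$ below an absolute constant, the sample complexity of DIPE with Clifford measurements is*

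$$
\Theta\!\left(\frac{\sqrt{2^n}}{\varepsilon}+\frac1{\varepsilon^2}\right),
$$

*where the lower bound is that of Ref. [3].*

Lemma 8 and Theorem 9 are proved in Appendix C. The reference states enter only in post-processing, so each platform sends a single message to a referee. Our construction of them takes time exponential in $D$. By Theorem 7, it is needed only when $\varepsilon<n^3/\sqrt D$.

Taking $\sigma=\rho$ gives the same upper bound for purity estimation, and hence for estimating $\|\rho-\sigma\|_2^2$.

## VI. Conclusions

We determined the sample complexity of DIPE with Clifford measurements in both the dimension and the precision. Up to a constant, it equals the sample complexity with arbitrary local operations and classical communication. The worst-case penalty for low nonstabilizerness is therefore a property of the usual estimator and shot allocation. Table I collects the bounds.

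| Protocol class | Worst-case number of copies | Source |
|---|---|---|
| Arbitrary local operations and classical communication | $\Theta(\sqrt D/\varepsilon+1/\varepsilon^2)$ | [3] |
| Clifford circuits, pairwise estimator | $\Theta(\min\{\sqrt D/\varepsilon^2,D/\varepsilon\}+1/\varepsilon^2)$ | Upper: [3, 5, 6]. Lower: Theorem 3 and [3] |
| Independent uniform Clifford circuits, equal shots | $\Omega(\sqrt D/\varepsilon^{3/2}+1/\varepsilon^2)$ | Theorem 4 and [3] |
| Clifford circuits, any shots and estimator | $\Theta(\sqrt D/\varepsilon+1/\varepsilon^2)$ | Upper: Theorem 9. Lower: [3] |

**Table I.** Sample complexity of DIPE for root mean square error $\varepsilon$, with $D=2^n$.

We have not optimized constants, so the system size at which thresholding pays off in practice remains to be determined. We do not know whether Theorem 4 is tight, or whether Theorem 9 holds at all precisions with post-processing time polynomial in $D$. It is also natural to ask how deep a brickwork Clifford circuit must be for the same guarantee. The single-shot variance bound of Ref. [10] may help here, but a shallow-circuit substitute for Lemma 1 would also be needed.

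## References

[1] A. Elben *et al.*, Cross-platform verification of intermediate scale quantum devices, Phys. Rev. Lett. **124**, 010504 (2020).

[2] D. Zhu *et al.*, Cross-platform comparison of arbitrary quantum states, Nat. Commun. **13**, 6620 (2022).

[3] A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, STOC 2022, arXiv:2111.03273.

[4] H. Zhu, R. Kueng, M. Grassl, and D. Gross, The Clifford group fails gracefully to be a unitary 4-design, arXiv:1609.08172.

[5] C. Zheng, K. Wang, X. Yu, P. Xu, and Z. Zhang, Distributed quantum inner product estimation with structured random circuits, arXiv:2506.19574.

[6] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[7] J. Helsen and M. Walter, Thrifty shadow estimation: re-using quantum circuits and bounding tails, arXiv:2212.06240.

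[8] D. Chen and H. Zhu, Nonstabilizerness enhances thrifty shadow estimation, arXiv:2410.23977.

[9] G. Cho and D. Kim, Shallow randomized measurement in noisy quantum devices, arXiv:2504.15698.

[10] G. Cho, C. Oh, and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.

[11] Z. Huang, K. Wang, and P. Xu, Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements, arXiv:2605.14256.

[12] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Sublinear copies suffice for fidelity estimation with Pauli measurements, arXiv:2609.35547.

[13] D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika **81**, 425 (1994).

[14] O. Collier, L. Comminges, and A. B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes, Ann. Statist. **45**, 923 (2017).

[15] S. Heinrich, Multilevel Monte Carlo methods, in *Large-Scale Scientific Computing* (Springer, 2001); M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. **56**, 607 (2008).

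[16] Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. **13**, 768 (1985).

[17] B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, and A. Elben, Enhanced estimation of quantum properties with common randomized measurements, arXiv:2304.12292.

[18] Z. Yang, D. Chen, Z. Li, and H. Zhu, High-precision fidelity estimation with common randomized measurements, arXiv:2511.22509.

[19] J. Lee and C. Wadhwa, Optimal purity estimation with incoherent measurements, arXiv:2609.40248.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chapter 3.

---

# Supplemental Material

- **Appendix A** proves the two lower bounds.
- **Appendix B** analyzes the multilevel estimator.
- **Appendix C** constructs the reference states and proves Theorem 9.
- **Appendix D** collects facts about random stabilizer groups, classical shadows, and Haar random states.

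## Appendix A: Proofs of the Lower Bounds

### 1. Pairwise Estimators

*Proof of Theorem 3.* We use two inputs. The first is $\rho=\sigma=I/D$, with overlap $1/D$. The second is the normalized projector onto a uniformly random two-dimensional stabilizer code,

$$
\rho=\sigma=\frac1D\Big(I+\sum_{P\in\Gamma}\zeta_PP\Big),
$$

with overlap $1/2$. Here $\Gamma$ is distributed as in Lemma 11 with $K=D/2$. Given $\Gamma$, the distribution of the code is invariant under Pauli conjugation. The signs therefore satisfy $\mathbb E\zeta_P=0$ and $\mathbb E\zeta_P\zeta_Q=\delta_{P,Q}$.

By averaging, we can fix the circuits and functions so that the two mean square errors sum to at most $2\varepsilon^2$. Expand the estimator in characters:

$$
\hat\omega=c_0+\sum_{i,P}c_{iP}\chi_P(a_i)+\sum_{j,Q}c'_{jQ}\chi_Q(b_j)+\sum_{i,P,j,Q}c_{iP,jQ}\,\chi_P(a_i)\chi_Q(b_j),
$$

where $P\in L_{U_i}$, $Q\in L_{V_j}$, and each character refers to the circuit of its own shot. Put

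$$
k_P:=|\{i:P\in L_{U_i}\}|,\qquad k'_P:=|\{j:P\in L_{V_j}\}|,\qquad c_P:=\sum_{i,j}c_{iP,jP}.
$$

The last sum has $k_Pk_P'$ terms. Since $\sum_Pk_P=\sum_Pk'_P=T(D-1)$,

$$
\sum_P\sqrt{k_Pk'_P}\le TD. \tag{A1}
$$

On the first input, the outcomes are independent and uniform, so the functions in the expansion are orthonormal. The mean square error is $(c_0-1/D)^2$ plus the sum of squares of all other coefficients. By Cauchy–Schwarz,

$$
|c_0-1/D|\le\sqrt2\,\varepsilon,\qquad \sum_P\frac{c_P^2}{k_Pk'_P}\le2\varepsilon^2. \tag{A2}
$$

Terms with $k_Pk'_P=0$ have $c_P=0$ and are omitted.

On the second input, $\mathbb E[\hat\omega\mid\Gamma]=c_0+\sum_{P\in\Gamma}c_P$. Let $\bar c$ be the average of $c_P$ over $\mathcal P$, and let $w_P=c_P-\bar c$. Then $\sum_{P\in\Gamma}w_P$ has mean zero, and Jensen's inequality gives

$$
\Big(c_0+\big(\tfrac D2-1\big)\bar c-\tfrac12\Big)^2+\mathbb E\Big(\sum_{P\in\Gamma}w_P\Big)^2\le2\varepsilon^2. \tag{A3}
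$$

The first term and Eq. (A2) give $(\frac12-\frac1D)|D\bar c-1|\le2\sqrt2\,\varepsilon$. Since $D\ge4$ and $\varepsilon\le1/24$, we get $|D\bar c-1|\le1/2$. By Lemma 11, the second term of Eq. (A3) is at least

$$
\Big(\pi_1-\frac{D+2}2\pi_2\Big)\sum_Pw_P^2=\frac{D}{4(D^2-1)}\sum_Pw_P^2 .
$$

Thus $\sum_Pw_P^2\le8D\varepsilon^2$, and

$$
\sum_Pc_P\ge\frac D3,\qquad \sum_Pc_P^2\le8D\varepsilon^2+\frac94. \tag{A4}
$$

Hölder's inequality with exponents $4,4,2$, followed by Eqs. (A1), (A2), and (A4), yields

$$
\frac{D^4}{81}\le\Big(\sum_Pc_P^2\Big)\Big(\sum_P\frac{c_P^2}{k_Pk_P'}\Big)\Big(\sum_P\sqrt{k_Pk_P'}\Big)^2
\le\Big(8D\varepsilon^2+\frac94\Big)\,2\varepsilon^2\,T^2D^2 .
$$

Hence $T=\Omega\big(D/(\varepsilon\sqrt{1+D\varepsilon^2})\big)$, which is the claim. ∎

### 2. Equal Shots

*Proof of Theorem 4.* Let $\mathbb P_0$ be the law of the circuits and outcomes when $\rho=\sigma=I/D$. Consider any mixture of inputs whose overlaps are all at least $1/D+3\varepsilon$. The estimator distinguishes it from the maximally mixed input, so its law has total variation distance at least $1/3$ from $\mathbb P_0$. We apply this twice.

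**Many circuits are needed.** Choose a power of two $K\in[4\varepsilon D,8\varepsilon D)$. Let $\rho=\sigma$ be the normalized projector onto a code whose stabilizer group has order $K$. The overlap is $K/D\ge1/D+3\varepsilon$. If no $L_{U_i}$ contains a stabilizer, up to sign, then all outcomes are uniform. By Lemma 11, the complementary event has probability at most $N(K-1)/(D+1)\le8N\varepsilon$. Therefore

$$
N\ge\frac1{24\varepsilon}. \tag{A5}
$$

**Many shots are needed.** Let $\rho=\sigma=(1-\lambda)I/D+\lambda|\psi\rangle\langle\psi|$, with $\lambda^2=4\varepsilon$ and $\psi$ Haar random. The overlap is $1/D+\lambda^2(1-1/D)\ge1/D+3\varepsilon$.

Write $\psi_P=\langle\psi|P|\psi\rangle$, and let $\Lambda_\psi$ be the likelihood ratio with respect to $\mathbb P_0$. An outcome $a$ of circuit $U_i$ contributes the factor $1+\lambda\sum_{P\in L_{U_i}}\psi_P\chi_P(a)$. Conditioned on the circuits $\mathbf U=(U_1,\dots,U_N)$,

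$$
\mathbb E_0[\Lambda_\psi\Lambda_\phi\mid\mathbf U]=\prod_{i=1}^N\Big(1+\lambda^2\sum_{P\in L_{U_i}}\psi_P\phi_P\Big)^{2m}\le e^{\langle\psi|H_\phi|\psi\rangle},
$$

where

$$
H_\phi:=8m\varepsilon\sum_Pk_P\phi_PP,\qquad k_P:=|\{i:P\in L_{U_i}\}|.
$$

The inequality uses $1+z\le e^z$. Each bracket is nonnegative because it is the mean of a product of two likelihood ratios.

We have $\mathbb E\phi_P^2=1/(D+1)$, and $k_P$ is binomial with parameters $N$ and $1/(D+1)$. Hence

$$
\frac{\mathbb E_{\mathbf U,\phi}\|H_\phi\|_2^2}{D^2}\le\gamma:=64m^2\varepsilon^2\Big(\frac ND+\frac{N^2}{D^2}\Big).
$$

Call $(\mathbf U,\phi)$ good if $\|H_\phi\|_2\le D/10$. By Markov's inequality, it is bad with probability $p\le100\gamma$. Put $\Lambda=\mathbb E_\phi\Lambda_\phi$ and $\tilde\Lambda=\mathbb E_\phi[\mathbf 1_{\rm good}\Lambda_\phi]$. Then $\mathbb E_0\tilde\Lambda=1-p$, and Lemma 13 gives $\mathbb E_0\tilde\Lambda^2\le\mathbb E_0[\tilde\Lambda\Lambda]\le e^{1/100}$. So

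$$
\frac23\le\mathbb E_0|\Lambda-1|\le p+\sqrt{e^{1/100}-1+2p}.
$$

This fails if $p\le1/100$. Hence $\gamma>10^{-4}$.

If $N\le D$, this gives $Nm=\Omega(\sqrt{ND}/\varepsilon)$, and Eq. (A5) completes the proof. If $N>D$, it gives $Nm=\Omega(D/\varepsilon)$, which suffices because $\varepsilon\ge1/D$. ∎

## Appendix B: Proofs for DIPE with Multilevel Thresholding

### 1. Thresholded Pauli Data

Fix $m$ and $t$, and write $u_P=h_t(\hat r_P-x_P)$ and $v_P=h_t(\hat s_P-y_P)$. For any $U$ with $P\in L_U$, the variable $\hat r_P$ is an average of $m$ independent signs with mean $r_P$. *Its law therefore does not depend on $U$.*

Let $\bar u_P$ and $\alpha_P$ be the mean and standard deviation of $u_P$ under this law. Define $\bar v_P$ and $\beta_P$ in the same way for $v_P$. These are deterministic vectors indexed by all of $\mathcal P$. The two platforms are independent given $U$, so

$$
\mathbb E[Y_{m,t}\mid U]=S_U(\bar u\bar v). \tag{B1}
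$$

The function $h_t$ is 1-Lipschitz and satisfies $|h_t(z)-z|\le t$. Hence

$$
\alpha_P^2,\ \beta_P^2\le\frac1m,\qquad \|\bar u-(r-x)\|_\infty,\ \|\bar v-(s-y)\|_\infty\le t. \tag{B2}
$$

Let $\xi=\hat r_P-r_P$. Hoeffding's inequality gives

$$
\mathbb E\,h_{t/2}(\xi)^2\le\int_0^\infty4z\,e^{-m(z+t/2)^2/2}\,dz\le\frac4me^{-mt^2/8}.
$$

Also $|u_P|\le|h_{t/2}(r_P-x_P)|+|h_{t/2}(\xi)|$. Squaring and summing over $P$ and over both platforms gives

$$
\|\bar u\|^2+\|\alpha\|^2+\|\bar v\|^2+\|\beta\|^2\le\nu(m,t). \tag{B3}
$$

### 2. Shot Noise

*Proof of Lemma 5.* Condition on $U$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(u_P)_{P\in L_U}$ and $(v_P)_{P\in L_U}$. By independence of the platforms,

$$
\mathbb V\Big[\sum_{P\in L_U}u_Pv_P\,\Big|\,U\Big]=\sum_{P,Q\in L_U}\big(\bar v_P\bar v_Q\Sigma_{PQ}+\bar u_P\bar u_Q\Sigma'_{PQ}+\Sigma_{PQ}\Sigma'_{PQ}\big). \tag{B4}
$$

**Expansion of the covariance.** For $P,Q\in L_U$, set

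$$
z_{P,i}:=\frac{\chi_P(a_i)-r_P}{\sqrt{1-r_P^2}},\qquad
\theta_{PQ}:=\mathbb E[z_{P,1}z_{Q,1}\mid U]=\frac{\operatorname{Tr}[\rho PQ]-r_Pr_Q}{\sqrt{(1-r_P^2)(1-r_Q^2)}}.
$$

Then $|\theta_{PQ}|\le1$. The products $\prod_{i\in B}z_{P,i}$, for $B\subseteq\{1,\dots,m\}$, form an orthonormal basis of the functions of the signs $\chi_P(a_1),\dots,\chi_P(a_m)$. Write

$$
u_P=\sum_Bc_{P,B}\prod_{i\in B}z_{P,i}.
$$

The coefficients do not depend on $U$, and $\sum_{B\ne\emptyset}c_{P,B}^2=\alpha_P^2$. Independence of the shots gives

$$
\Sigma_{PQ}=\sum_{B\ne\emptyset}c_{P,B}\,c_{Q,B}\,\theta_{PQ}^{|B|}.
$$

By symmetry, the coefficients with $|B|=1$ have a common value $g_P/\sqrt m$, where $|g_P|\le\alpha_P$. Cauchy–Schwarz now gives

$$
|\Sigma_{PQ}|\le\alpha_P\alpha_Q|\theta_{PQ}|,\qquad |\Sigma_{PQ}-g_Pg_Q\theta_{PQ}|\le\alpha_P\alpha_Q\theta_{PQ}^2. \tag{B5}
$$

**Terms quadratic in $\theta$.** For commuting $P,Q$, Eq. (3) implies $\theta_{PQ}^2\le\frac{32}9\big(\operatorname{Tr}[\rho PQ]^2+r_Q^2/4\big)$. For fixed $P$, the sum of this bound over all $Q\ne P$ commuting with $P$ is at most $40D/9$, by Parseval's identity. By Lemma 11, each such $Q$ lies in $L_U$ with probability $2/(D+2)$, given $P\in L_U$. Using $2|w_Pw_Q|\le w_P^2+w_Q^2$, we obtain for every fixed $w$

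$$
\mathbb E_U\sum_{P,Q\in L_U}|w_Pw_Q|\,\theta_{PQ}^2\le\frac1{D+1}\sum_Pw_P^2\Big(1+\frac{80}9\Big)\le10\|w\|^2. \tag{B6}
$$

**The term linear in $\theta$.** Let $W$ be the traceless Hermitian operator with Pauli vector $W_P=\bar v_Pg_P/\sqrt{1-r_P^2}$. It does not depend on $U$, and $\|W\|_2^2\le\frac4{3m}\|\bar v\|^2$. We have

$$
\sum_{P,Q\in L_U}\bar v_P\bar v_Qg_Pg_Q\theta_{PQ}=\mathbb V\Big[\sum_{P\in L_U}W_P\chi_P(a_1)\,\Big|\,U\Big].
$$

The sum inside the variance equals $D\langle a_1|UWU^\dagger|a_1\rangle$. By Lemma 12, the average of the right side over $U$ is at most $3\|W\|_2^2\le4\|\bar v\|^2/m$.

**Conclusion.** Combine the last bound with Eqs. (B2), (B5), and (B6). The first sum in Eq. (B4) has mean at most $14\|\bar v\|^2/m$. By symmetry, the second has mean at most $14\|\bar u\|^2/m$.

For the third, use $2\Sigma_{PQ}\Sigma'_{PQ}\le\Sigma_{PQ}^2+\Sigma_{PQ}'^2$. Equation (B6) with $w_P=\alpha_P^2$ gives $\mathbb E_U\sum_{P,Q}\Sigma_{PQ}^2\le10\|\alpha\|^2/m$, and the same holds for $\Sigma'$ and $\beta$.

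By Eq. (B3), the mean of Eq. (B4) is at most $14\nu(m,t)/m$. Multiplying by $(D+1)^2/D^2\le25/16$ proves the lemma. ∎

### 3. Total Variance

*Proof of Lemma 6.* Consider one circuit of level $j$. Let $Y=Y_{m_j,t_j}$ and $Y'=Y_{m_{j-1},t_{j-1}}$, with mean vectors $\bar u,\bar v$ and $\bar u',\bar v'$. The law of total variance, Eq. (B1), and Lemmas 1 and 5 give

$$
\mathbb V[Y-Y']\le44\Big(\frac{\nu_j}{m_j}+\frac{\nu_{j-1}}{m_{j-1}}\Big)+2\|\bar u\bar v-\bar u'\bar v'\|^2.
$$

Here we used $\mathbb V[Y-Y'\mid U]\le2\mathbb V[Y\mid U]+2\mathbb V[Y'\mid U]$, so it does not matter that the two terms share shots.

Write $\bar u\bar v-\bar u'\bar v'=(\bar u-\bar u')\bar v+\bar u'(\bar v-\bar v')$. By Eq. (B2), all entries of $\bar u-\bar u'$ and $\bar v-\bar v'$ have absolute value at most $2t_{j-1}$. Therefore

$$
2\|\bar u\bar v-\bar u'\bar v'\|^2\le16t_{j-1}^2\big(\|\bar v\|^2+\|\bar u'\|^2\big).
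$$

For $j\le J$, both $1/m_j$ and $1/m_{j-1}$ are at most $t_{j-1}^2$. Equation (B3) then gives

$$
\mathbb V[Y-Y']\le60\,t_{j-1}^2(\nu_{j-1}+\nu_j).
$$

For $j=J+1$, the threshold is zero. Then $\bar v=s-y$, so $\|\bar v\|^2\le2$, and $\nu_{J+1}\le8+16D/m_{J+1}$. This gives the last bracket of Eq. (6). Different circuits are independent, so the variances add. ∎

### 4. Sample Complexity

*Proof of Theorem 7.* With $\tau=\tau'=I/D$, Eq. (5) reads $\mathbb E\hat\Delta=\operatorname{Tr}[\rho\sigma]-1/D$, so $\hat\omega$ is unbiased.

In Eq. (7), $m_jt_j^2=8n$ for $j\le J$. Since $De^{-n}\le1$, we have $\nu_j\le24$ for these $j$. The sum in Eq. (6) is therefore at most a constant times

$$
4^{-J}\sum_{j=1}^J\Big(\frac1{j^2}+\frac1J\Big)=\mathcal O(\varepsilon^2).
$$

Each term of the last bracket is also $\mathcal O(\varepsilon^2)$.

Since $4^J\le16/\varepsilon^2$, the number of circuits is at most $1+\sum_jj^24^{J-j}=\mathcal O(1/\varepsilon^2)$. The number of copies is at most $2nJ^24^J+m_{J+1}$, which is the stated bound. If $\varepsilon\ge n^3/\sqrt D$, then $J=\mathcal O(n)$ and this is $\mathcal O(\sqrt D/\varepsilon)$.

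Up to signs that depend on $U$, the values $\hat r_P$ and $\hat s_P$ are the nontrivial Walsh–Hadamard coefficients of the two empirical distributions. The signs are the same on both platforms, and $h_t$ is odd, so they cancel in Eq. (4). Each circuit thus needs four transforms of length $D$, at cost $\mathcal O(nD)$, and no knowledge of $U$. ∎

## Appendix C: Proofs for DIPE with Learned Reference States

### 1. A Net for Quantum States

For an integer $1\le k\le D$, put $\lambda_k:=\sqrt{k^7/D}$ and define a norm on $\mathbb R^{\mathcal P}$ by

$$
\|w\|_{[k]}:=\min_{w=w'+w''}\max\big\{\sqrt k\,\|w'\|,\ \|w''\|_\infty/\lambda_k\big\}.
$$

The distance from $w$ to the cube $\{\|w''\|_\infty\le t\}$ is $\|h_t(w)\|$. Hence

$$
\|w\|_{[k]}\le\sqrt k\,\|w\|,\qquad\qquad \|w\|_{[k]}\le R\iff\|h_{R\lambda_k}(w)\|^2\le R^2/k. \tag{C1}
$$

For Hermitian $A$, let $\|A\|_{[k]}$ be the norm of its Pauli vector.

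**Lemma 10.** *There is a set $\mathcal N_k$ of at most $4e^{2D/k}$ states such that every state is within distance $8$ of $\mathcal N_k$ in $\|\cdot\|_{[k]}$.*

*Proof.* We adapt the Gaussian shift proof of the dual Sudakov inequality [20], applying it to a square root of the state.

Given a state $\eta$, choose $V\in\mathbb C^{D\times k}$ so that $VV^\dagger$ is the part of $\eta$ belonging to its $k$ largest eigenvalues. Then $\|V\|_2\le1$. The remaining eigenvalues are at most $1/k$ and sum to at most one. So $\|\eta-VV^\dagger\|_2^2\le1/k$, and $\|\eta-VV^\dagger\|_{[k]}\le1$.

Let $G\in\mathbb C^{D\times k}$ have independent circular complex Gaussian entries with $\mathbb E|G_{ij}|^2=k/D$, and put $Z=V+G$. The Pauli vector of $ZZ^\dagger-VV^\dagger$ is

$$
w_P=2\operatorname{Re}\operatorname{Tr}[V^\dagger PG]+\operatorname{Tr}[G^\dagger PG].
$$

The first term is a centered Gaussian of variance at most $2k/D$. Its fourth moment is at most $12k^2/D^2$.

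For the second term, diagonalize $P$, which has equally many eigenvalues $+1$ and $-1$. The term has the law of $(k/D)\sum_{i=1}^{Dk}\pm(E_i-1)$, where the $E_i$ are independent exponential variables of mean one. Since $\mathbb E(E_i-1)^4=9$, its fourth moment is at most $9(k/D)^4(Dk)^2=9k^6/D^2$.

Thus $\mathbb Ew_P^4\le168k^6/D^2$. The inequality $|h_t(z)|\le z^2/(4t)$ gives

$$
\mathbb E\|h_{3\lambda_k}(w)\|^2\le D\cdot\frac{168k^6}{D^2}\cdot\frac1{144\lambda_k^2}=\frac7{6k}.
$$

By Markov's inequality and Eq. (C1), $\|w\|_{[k]}\le3$ with probability at least $1/2$. So, writing $\gamma_V$ for the law of $V+G$, the set

$$
B_\eta:=\{Z:\ \|ZZ^\dagger-\eta\|_{[k]}\le4\}
$$

satisfies $\gamma_V(B_\eta)\ge1/2$. By Cauchy–Schwarz,

$$
\frac14\le\gamma_0(B_\eta)\int\Big(\frac{d\gamma_V}{d\gamma_0}\Big)^2d\gamma_0=\gamma_0(B_\eta)\,e^{2D\|V\|_2^2/k}\le\gamma_0(B_\eta)\,e^{2D/k}.
$$

States at pairwise distance greater than $8$ have disjoint sets $B_\eta$, so there are at most $4e^{2D/k}$ of them. A maximal family of such states is the required net. ∎

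### 2. Learning the Reference State

*Proof of Lemma 8.* Put $\kappa=D/M$. Let $\mathcal K$ be the set of powers of two in $[\kappa,D^{1/7}]$, which may be empty.

**Test observables.** Fix $k\in\mathcal K$. For each pair $\eta,\eta'\in\mathcal N_k$, duality gives a traceless Hermitian $W$ with

$$
\operatorname{Tr}[W(\eta-\eta')]=\|\eta-\eta'\|_{[k]},\qquad |\operatorname{Tr}[WA]|\le\|A\|_{[k]}\quad\text{for all Hermitian }A.
$$

Taking $A=W$ and using Eq. (C1) shows that $\|W\|_2^2\le k$. Let $\mathcal W_k$ be the set of these observables. It has at most $16e^{4D/k}$ elements.

**Estimation.** For each $k\in\mathcal K$, divide the same $80M$ measurements into $80D/k$ groups of size $k/\kappa$. For $W\in\mathcal W_k$, let $\hat e_{k,W}$ be the median of the group means of the shadow estimator in Lemma 12.

Each group mean has variance at most $3\kappa$. It therefore misses $\operatorname{Tr}[W\rho]$ by more than $4\sqrt\kappa$ with probability less than $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-10D/k}$. All the medians are accurate to $4\sqrt\kappa$, except on an event of probability at most

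$$
\sum_{k\in\mathcal K}16e^{-6D/k}\le32e^{-6D^{6/7}}=\mathcal O(1/D). \tag{C2}
$$

Let $\tau$ be any state with $|\operatorname{Tr}[W\tau]-\hat e_{k,W}|\le4\sqrt\kappa$ for all $k\in\mathcal K$ and $W\in\mathcal W_k$. If there is none, let $\tau=I/D$.

**Accuracy.** Outside the exceptional event, $\rho$ itself satisfies the constraints. Hence $|\operatorname{Tr}[W(\rho-\tau)]|\le8\sqrt\kappa$ for every test observable. For $k\in\mathcal K$, choose $\eta,\eta'\in\mathcal N_k$ within distance $8$ of $\rho,\tau$, and let $W$ be their observable. Then

$$
\|\rho-\tau\|_{[k]}\le16+\operatorname{Tr}[W(\eta-\eta')]\le32+8\sqrt\kappa\le R:=40\sqrt\kappa .
$$

For $k<\kappa$, the same bound follows from $\|\rho-\tau\|_{[k]}\le\sqrt{2k}$. It thus holds for every power of two $k\le D^{1/7}$.

**Tail weight.** If $t\ge2$, then $h_t(r-x)=0$. Let $t<2$, and put $q=(Dt^2/R^2)^{1/7}\le D^{1/7}$.

If $q\ge1$, choose a power of two $k\in(q/2,q]$. Then $R\lambda_k\le t$, and Eq. (C1) gives $\|h_t(r-x)\|^2\le2R^2/q$. If $q<1$, this bound holds because $\|r-x\|^2\le2$. In both cases,

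$$
\|h_t(r-x)\|^2\le2\min\{1,R^2/q\}\le2(R^2/q)^{7/8}=2R^2(Dt^2)^{-1/8}.
$$

By Eq. (C2), the exceptional event adds $\mathcal O(1/D)$ to the expectation. This is $\mathcal O((Dt^2)^{-1/8})$ because $t<2$. ∎

### 3. Sample Complexity

*Proof of Theorem 9.* Round $T$ up to a power of two. Put $M=\min\{T,D\}=2^J$ and $\kappa=D/M$, so that

$$
\frac\kappa T=\max\Big\{\frac D{T^2},\frac1T\Big\}.
$$

Learn $\tau$ and $\tau'$ by Lemma 8. Estimate $\operatorname{Tr}[\rho\tau']$ and $\operatorname{Tr}[\tau\sigma]$ from $T$ fresh single-shot measurements each. By Lemma 12, applied to the traceless parts of $\tau'$ and $\tau$, each estimate is conditionally unbiased and has conditional variance at most $3/T$.

For $\hat\Delta$, put $\ell_j=n-j+1$ and use the schedule

$$
\begin{gathered}
m_j=2^j,\qquad t_j^2=\frac{16\ell_j}{m_j}\qquad(0\le j\le J),\\
N_j=\Big\lceil\frac{T}{m_j\ell_j^2}\Big\rceil\quad(1\le j\le J),\qquad m_{J+1}=M,\qquad N_{J+1}=\frac TM .
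\end{gathered}
$$

The thresholds decrease, $t_0\ge2$, and $m_jt_j^2\ge1$, so the schedule is valid. It does not depend on $\tau$ or $\tau'$, so all measurements are nonadaptive. The $\ell_j$ are distinct positive integers, so $\sum_{j\le J}N_jm_j\le2T+2M$. The whole protocol uses at most $86T$ copies per platform.

For $j\le J$, we have

$$
\frac D{m_j}e^{-m_jt_j^2/8}=2^{\ell_j-1}e^{-2\ell_j}\le2^{-\ell_j},\qquad D(t_j/2)^2\ge2^{\ell_j}.
$$

Hence $\nu_j\le24$ always, and Lemma 8 gives $\mathbb E\nu_j=\mathcal O(\kappa2^{-\ell_j/8})$, where the mean is over $\tau$ and $\tau'$. Also $t_{j-1}^2/N_j\le64\ell_j^3/T$. The mean of the sum in Eq. (6) is therefore

$$
\mathcal O\Big(\frac\kappa T\sum_{\ell\ge1}\ell^3\,2^{-\ell/8}\Big)=\mathcal O\Big(\frac\kappa T\Big).
$$

Since $\kappa$ is a power of two, $\ell_J=1+\log\kappa\le\kappa$. The last term of Eq. (6) is then

$$
\mathcal O\Big(\frac MT\Big[\frac D{M^2}+\frac{\ell_J}M\Big]\Big)=\mathcal O\Big(\frac\kappa T\Big).
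$$

By Eqs. (5) and (8), the output has conditional mean $\operatorname{Tr}[\rho\sigma]$ for every $\tau,\tau'$. Its variance is thus the mean of its conditional variance, which is $\mathcal O(\kappa/T)$.

Taking $T$ to be a large constant times $\sqrt D/\varepsilon+1/\varepsilon^2$ gives error $\varepsilon$. The matching lower bound was stated in Section II C. ∎

## Appendix D: Useful Lemmas

### 1. Random Stabilizer Groups

**Lemma 11.** *Let $K$ be a power of two with $2\le K\le D$. Let $\Gamma$ be the set of nonidentity elements of a uniformly random stabilizer group of order $K$, with signs ignored. Each $P\in\mathcal P$ lies in $\Gamma$ with probability $\pi_1$, and each pair of distinct commuting elements of $\mathcal P$ lies in $\Gamma$ with probability $\pi_2$, where*

$$
\pi_1=\frac{K-1}{D^2-1},\qquad \pi_2=\pi_1\,\frac{K-2}{D^2/2-2}.
$$

*Moreover, for every $w\in\mathbb R^{\mathcal P}$,*

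$$
\Big|\,\mathbb E\Big(\sum_{P\in\Gamma}w_P\Big)^2-(\pi_1-\pi_2)\sum_Pw_P^2-\frac{\pi_2}2\Big(\sum_Pw_P\Big)^2\Big|\le\frac{D\pi_2}2\sum_Pw_P^2 .
$$

*The set $L_U$ is the case $K=D$, for which $\pi_1=1/(D+1)$ and $\pi_2=2\pi_1/(D+2)$.*

*Proof.* Up to signs, the Clifford group acts transitively on stabilizer groups of a given order, on $\mathcal P$, and on ordered pairs of distinct commuting elements of $\mathcal P$. Each $P$ commutes with $D^2/2-2$ other elements of $\mathcal P$. Counting gives $\pi_1$ and $\pi_2$.

Let $F_{PQ}=1$ if $P$ and $Q$ commute, and $F_{PQ}=-1$ otherwise. Then

$$
\Pr[P,Q\in\Gamma]=(\pi_1-\pi_2)\delta_{P,Q}+\frac{\pi_2}2(1+F_{PQ}).
$$

The matrix $F$ is a submatrix of a Hadamard matrix of order $D^2$, so its operator norm is at most $D$. The inequality follows. ∎

*Proof of Lemma 1.* The mean follows from $\pi_1=1/(D+1)$. For $K=D$ we have $\pi_2/2\le\pi_1^2$, so Lemma 11 gives

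$$
\mathbb V[S_U(w)]\le\frac{(D+1)^2}{D^2}\Big(\pi_1+\frac{D-2}2\pi_2\Big)\sum_Pw_P^2=\frac{2(D+1)}{D+2}\|w\|^2\le2\|w\|^2.\qquad∎
$$

### 2. Classical Shadows

**Lemma 12** (Huang, Kueng, and Preskill [6])**.** *Let $W$ be traceless and Hermitian, and let $a$ be the outcome of measuring $\rho$ with a uniformly random Clifford circuit $U$. Then $(D+1)\langle a|UWU^\dagger|a\rangle$ has mean $\operatorname{Tr}[W\rho]$ and second moment*

$$
\frac{D+1}{D+2}\big(\operatorname{Tr}[W^2]+2\operatorname{Tr}[\rho W^2]\big)\le3\|W\|_2^2 .
$$

### 3. Haar Random States

**Lemma 13.** *If $H$ is traceless and Hermitian with $\|H\|_2\le D/2$, and $\psi$ is Haar random, then $\mathbb E\,e^{\langle\psi|H|\psi\rangle}\le e^{\|H\|_2^2/D^2}$.*

*Proof.* Let $g$ be a standard complex Gaussian vector in $\mathbb C^D$. Its direction is Haar random and independent of its length, and its squared length has mean $D$. Let $z_1,\dots,z_D$ be the eigenvalues of $H/D$. Jensen's inequality gives

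$$
\mathbb E\,e^{\langle\psi|H|\psi\rangle}\le\mathbb E\,e^{g^\dagger Hg/D}=\prod_i(1-z_i)^{-1}.
$$

Now use $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, together with $\sum_iz_i=0$. ∎
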